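# Induction Systems With Hindsight: Machine Independence on Every Sequence

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Solomonoff's measure $P'_M$ depends on a universal machine $M$, and on some sequences the predictions of two machines never come together. We remove this dependence in the limit by changing the model of computation. A *hindsight program* guesses the next bit of a sequence, and may sample what any program does at earlier bits, including its failure to halt. Every such program defines a normalized measure. Some programs are universal: their measures dominate all the others, all computable measures, and $P'_M$. For any two universal programs, the total squared difference of their next-bit probabilities is bounded by one constant on *every* binary sequence, and the difference of the entropies they assign to its initial segments converges. This remains true after a computable bit-by-bit recoding of the data, or the exchange of an oracle for a Turing-equivalent one. The results hold within each of two versions of the model. One has no numerical parameter. In the other, every measure is computable from the halting problem, as $P'_M$ is. Reflective oracles, which also give a class with a universal member, admit no Borel choice that relativizes uniformly.**

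## I. Introduction

In 1978, Solomonoff [1] proved that the conditional probabilities of his measure $P'_M$ approach those of any computable source, with finite expected total squared error. He intended the measure as an explication of probability itself, and counted its insensitivity to the machine $M$ as evidence that it was one [1, Sec. I], [2].

That insensitivity is limited. Before normalization, two universal machines give probabilities that agree within a constant factor [3], but such a factor can reverse a prediction. The convergence theorem makes the machines agree almost surely when the source is computable, and the theorem of Blackwell and Dubins [4] likewise allows an exceptional set. On an arbitrary sequence, two machines may disagree forever [5], [6, Th. 3.2]. Müller [7] tried to eliminate the machine by means of a stationary distribution on computers, and showed that this approach fails.

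We ask for a universal induction system whose predictions become independent of the machine *whatever the data are*. Our starting point is Solomonoff's remark [1, Sec. III] that Levin's dominance inequality covers semicomputable measures but not their normalizations. The inequality therefore says nothing about a competitor built from the predictions of $P'_M$. Such competitors are what we need. Dawid [8] and Vovk [9] showed that two forecasters must agree if neither can be beaten by a strategy that uses the forecasts of both.

We thus want a class of predictors that has a universal member and is closed under averaging of predictions. Putnam's diagonal argument, as extended by Sterkenburg [10], excludes the predictors of any fixed arithmetical level. The closest earlier construction uses reflective oracles [11]–[13], which, like Levin's neutral measures [14], come from a fixed-point theorem. Once such an oracle is fixed, Vovk's argument applies to its universal mixtures. But there are many fixed points, so the choice of a machine has been traded for the choice of an oracle.

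Section II defines a class that requires no such choice. Section III shows that it has universal members, which satisfy both of Solomonoff's main theorems.

Section IV proves the main result: any two universal members have bounded total squared difference on every sequence. Section V sharpens the usual invariance of entropy within $O(1)$ to invariance within a constant plus $o(1)$, the constant depending on the sequence.

Section VI extends these results to changes of background knowledge and of the coding of the data. Section VII shows that reflective oracles cannot be chosen with the same uniformity. Section VIII gives a variant that is also calibrated on every sequence.

## II. Hindsight Programs and Their Probability Measures

We write $x(n)$ for the string of bits $x_1\cdots x_n$, and $\lg$ for the logarithm to base 2. A *measure* is a nonnegative function on strings that equals 1 on the null string and satisfies $P(y)=P(y0)+P(y1)$. We say that $P$ *dominates* $Q$ if $P\geq 2^{-k}Q$ for some constant $k$.

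Let $M$ be a universal machine with unidirectional input and output tapes. Let $\tilde P'_M(y)$ be the probability that its output begins with $y$ when its input is random. Solomonoff's normalized measure is given by

$$P'_M(b\mid y)=\frac{\tilde P'_M(yb)}{\tilde P'_M(y0)+\tilde P'_M(y1)}. \tag{1}$$

A measure obtained in this way from a machine that need not be universal is a *normalized semicomputable probability measure* (nscpm).

A *hindsight program* is a program for a probabilistic Turing machine with one extra instruction, the *call*. We regard every binary string as a program. A *run* is specified by a triple $(e,y,n)$, consisting of a program, an input, and a *level* $n\geq0$. Its *outcome* is the output string if it halts, and the symbol $\perp$ otherwise.

A call names a triple $(f,z,j)$. In a run of level $n$ it has the following effect.

1. If $j\geq n$, the run ends with outcome $\perp$.
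2. If $j<n$, then with probability $\epsilon_n$, independently of everything else, the call is *fatal* and the run ends with outcome $\perp$.
3. Otherwise the program receives an independent sample of the outcome of $(f,z,j)$, which may be $\perp$, and continues.

These rules determine all outcome distributions by induction on the level. Runs of level 0 are ordinary probabilistic computations.

In the *free* version of the model, $\epsilon_n=0$. In the *limited* version, $\epsilon_n=8^{-n}$. Unless a version is named, each result holds for both. Programs that are compared always belong to the same version.

An outcome is turned into a *guess* as follows. The strings 0 and 1 stand for themselves, and any other outcome is replaced by the toss of a fair coin. Let $R_e(b\mid x(n-1))$ be the probability that the run $(e,x(n-1),n)$ gives the guess $b$, and define

$$R_e(x(n))\triangleq\prod_{i=1}^n R_e(x_i\mid x(i-1)). \tag{2}$$

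Then $R_e$ is a measure for every program $e$.

A program that is guessing the $n$th bit can use another program $e$ in two ways.

It can *rehearse* $e$, by calling $(e,x(i-1),i)$ for $i=1,\dots,n-1$ and turning the answers into guesses. Given that no call is fatal, the first $i$ guesses spell $x(i)$ with probability $R_e(x(i))$.

It can also *hand over* to $e$, by simulating $e$ on $x(n-1)$, making the calls that $e$ makes, and adopting its output. The risk of a fatal call does not depend on earlier calls. Hence the guess after a hand-over has exactly the distribution $R_e(\cdot\mid x(n-1))$.

*Theorem 1:*

a) In the limited version, $R_e(b\mid y)$ is computable from the halting problem, uniformly in $e$, $b$, and $y$.

b) In the free version, the measures $R_e$ are exactly those given by conditional probabilities

$$a_b(y)+\tfrac12\bigl(1-a_0(y)-a_1(y)\bigr),$$

where $a_0,a_1\geq0$, $a_0+a_1\leq1$, and $a_b(x(n-1))$ is uniformly lower semicomputable from the $n$th Turing jump $\emptyset^{(n)}$.

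The proof is in Appendix A. By a), the limited measures are limits of computable approximations, as $P'_M$ is. By b), the free class can be described without calls: it climbs one level of the arithmetical hierarchy for each bit.

## III. The Probability Ratio Inequality for $R_u$

We call a program $u$ *universal* if $R_u$ dominates $R_e$ for every program $e$.

Let $U$ be a universal prefix computer. Following Chaitin [15], let $P^c(e)$ be the probability that $U$ outputs $e$ on random input, and let $H^c(e)$ be the length of the shortest input that gives $e$.

*Theorem 2:* For every universal prefix computer $U$ there is a hindsight program $u$ such that, for all $e$ and $x(n)$,

$$R_u(x(n))\geq\tfrac14P^c(e)\,R_e(x(n))\geq 2^{-H^c(e)-2}R_e(x(n)). \tag{3}$$

*Proof:* Let $e_0$ be a program that outputs a fair bit. On input $y=x(n-1)$, the program $u$ repeats the following trial.

(i) It calls a run of level 0 that executes $U$ on random input, and it tosses a coin. If the coin shows heads and the call returned a string, that string is the candidate. Otherwise the candidate is $e_0$.

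(ii) It rehearses the candidate.

(iii) If the guesses spell $y$, it hands over to the candidate. Otherwise it begins a new trial.

The distribution $w$ of the candidate does not depend on $y$. It satisfies $w(e)\geq P^c(e)/2$ and $w(e_0)\geq1/2$. Hence $\xi=\sum_e w(e)R_e$ is a measure, and $\xi(y)\geq2^{-n}$.

Steps (i) and (ii) make exactly $n$ calls, so they are survived with probability $s=(1-\epsilon_n)^n$. Summing over the number of rejected trials, we find that $u$ hands over to $e$ with probability

$$\sum_{t=0}^\infty\bigl(s(1-\xi(y))\bigr)^t\,s\,w(e)R_e(y)=\frac{s\,w(e)R_e(y)}{1-s+s\,\xi(y)}.$$

Multiplying by $R_e(b\mid y)$ and summing over $e$ gives

$$R_u(b\mid y)\geq\frac{\xi(yb)}{\xi(y)}\left(1+\frac{1-s}{s\,\xi(y)}\right)^{-1}. \tag{4}$$

Since $1-s\leq n8^{-n}\leq1/8$, we have

$$\frac{1-s}{s\,\xi(y)}\leq\frac87\,n4^{-n},\qquad \sum_{n=1}^\infty\frac87\,n4^{-n}=\frac{32}{63}<\ln2.$$

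The product of (4) along any string therefore gives $R_u\geq\xi/2$, and (3) follows. Q.E.D.

The candidate may be $u$ itself, or a program that hands over to $u$. This causes no circularity, since $u$ is a definite program and Section II has already assigned it a measure. The diagonal argument would need the value of $u$'s current prediction. A competitor can only simulate $u$, and the simulation may never end.

*Corollary 1 to Theorem 2:* Every computable measure $P$ equals some $R_e$. For the program $u$ of Theorem 2,

$$E_P\sum_{i=0}^{\infty}\bigl(R_u(0\mid x(i))-P(0\mid x(i))\bigr)^2\leq\bigl(H^c(e)+2\bigr)\ln\sqrt2. \tag{5}$$

*Proof:* Let $e$ compare a uniformly random real number with $P(y0)/P(y)$, and output 0 if the random number is smaller and 1 if it is larger. It makes no calls, and it halts almost surely when $P(y)>0$. Thus $R_e=P$. Solomonoff [1, Cor. 1 to Th. 3] proved that any measure that is at least $2^{-k}P$ has expected total squared error at most $k\ln\sqrt2$. Apply this to (3). Q.E.D.

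*Corollary 2 to Theorem 2:* The measure of every universal program dominates $P'_M$, for every universal $M$. In the free version it dominates every nscpm.

*Proof:* Given $y=x(n-1)$, a run of level 0 can feed random bits to $M$ and output $b$ if the output of $M$ comes to begin with $yb$. Otherwise it does not halt. Let $e$ call this run until it returns a bit, and output that bit.

Let $\sigma$ be the denominator of (1). The geometric sum used above gives

$$R_e(b\mid y)\geq P'_M(b\mid y)\left(1+\frac{\epsilon_n}{(1-\epsilon_n)\sigma}\right)^{-1}.$$

In the free version the last factor is 1, and the universality of $M$ is not needed. In the limited version we use $\sigma\geq c2^{-n}$, which holds for some $c>0$ because $M$ is universal. The product of the last factors is then bounded below by a positive constant. Q.E.D.

The free version thus supplies the inequality for normalized measures that was missing in [1].

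## IV. Convergence of Total Square Difference on Every Sequence

For programs $u$ and $v$, let $m$ be the program that tosses a fair coin and hands over to one of them. Then

$$R_m(b\mid y)=\tfrac12\bigl(R_u(b\mid y)+R_v(b\mid y)\bigr). \tag{6}$$

Define the total squared difference

$$S(x(n))\triangleq\sum_{i=0}^{n-1}\bigl(R_u(0\mid x(i))-R_v(0\mid x(i))\bigr)^2.$$

*Theorem 3:* Let $u$ and $v$ be any two universal programs, and choose $k,k'$ so that $R_u\geq2^{-k}R_m$ and $R_v\geq2^{-k'}R_m$. Then for every string $x(n)$,

$$S(x(n))\leq4(k+k')\ln2. \tag{7}$$

In particular, $R_u(0\mid x(n))-R_v(0\mid x(n))\to0$ on every infinite sequence.

There is no expectation in (7), and no assumption about the source. If $u$ and $v$ come from computers $U$ and $V$ by Theorem 2, we may take $k$ and $k'$ to be 2 more than the complexities of $m$ on those computers.

The proof uses one lemma. The method, comparing two forecasters with a compromise between them, is Vovk's [9].

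*Lemma 1:* If $0<p,q\leq1$, then

$$\ln\frac{p+q}{2\sqrt{pq}}\geq\frac{(p-q)^2}{8}.$$

*Proof:* Put $t=(p-q)/(p+q)$. The left side is $-\frac12\ln(1-t^2)\geq t^2/2$, and $p+q\leq2$. Q.E.D.

*Proof of Theorem 3:* Universal programs dominate the fair coin, so their conditional probabilities are positive. Apply Lemma 1 with $p=R_u(x_i\mid x(i-1))$ and $q=R_v(x_i\mid x(i-1))$. The value of $|p-q|$ is the same for both values of $x_i$. Summing over $i$ and using (6), we obtain

$$\frac{S(x(n))}{8}\leq\ln\frac{R_m(x(n))}{\sqrt{R_u(x(n))R_v(x(n))}}. \tag{8}$$

The right side is at most $\frac12(k+k')\ln2$. Q.E.D.

*Corollary 1 to Theorem 3:* Let $u$ be universal, let $v$ be any program, and let $R_u\geq2^{-k}R_m$. Whenever $R_v(x(n))>0$,

$$S(x(n))\leq8k\ln2+4\ln\frac{R_u(x(n))}{R_v(x(n))}.$$

This also follows from (8). Thus on any sequence, either $u$ comes to agree with $v$, or the ratio of its gambling yield to that of $v$ tends to infinity.

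Two examples show the limits of Theorem 3. Fix a universal $u$.

First, let two programs guess 0 with probabilities $1/4$ and $3/4$ on the first $r$ bits, and hand over to $u$ afterward. Both are universal, we may take $k=k'=r$, and the total squared difference is $r/4$. So (7) is best possible up to a constant factor.

Second, let $v_b$ hand over to $u$, except that on inputs $0^j1$ it outputs $b$ instead with probability $1/2$. A sequence has at most one prefix of this form, so $R_{v_b}\geq R_u/2$ and $v_b$ is universal. The predictions of $v_0$ and $v_1$ differ by $1/2$ at every $0^j1$. The number of large disagreements is bounded, but their positions are not.

For comparison, we recall why $P'_M$ has no bound like (7). The construction is essentially that of Hutter and Muchnik [5]. Let $\Omega$ be Chaitin's halting probability. Let $M'$ treat the input $0s$ as $M$ treats $s$. On input $1s$, let it wait until it has verified that $0.s<\Omega$, and then copy $s$. On nonnull strings, $2\tilde P'_{M'}=\tilde P'_M+\nu$, where $\nu$ is Lebesgue measure restricted to $[0,\Omega)$.

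Suppose the first $n$ digits $y$ of $\Omega$ are followed by 01. Then $\nu(y1)=0$ and $\nu(y0)\geq2^{-n-2}$. Both values $\tilde P'_M(yb)$ lie between positive constant multiples of $2^{-n}$, since $M$ is universal and $\Omega$ is random. By (1), $P'_M(1\mid y)-P'_{M'}(1\mid y)$ exceeds a fixed positive number. This occurs at a set of positions of density $1/4$.

## V. Convergence of Entropy Differences

As in [1, Sec. VII], define the entropy of a string and the conditional entropy of a continuation by

$$H_u(x(n))\triangleq-\lg R_u(x(n)),\qquad H_u(x(j)\mid x(i))\triangleq H_u(x(j))-H_u(x(i)),$$

where $j\geq i$. For universal $u$ and $v$, the difference $H_u-H_v$ is bounded. Theorem 3 does not make it converge, because small differences of one sign can accumulate.

*Theorem 4:* Let $u$ and $v$ be universal programs. On every infinite sequence, $H_u(x(n))-H_v(x(n))$ has a finite limit. Equivalently,

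$$\lim_{i\to\infty}\ \sup_{j\geq i}\,\bigl|H_u(x(j)\mid x(i))-H_v(x(j)\mid x(i))\bigr|=0. \tag{9}$$

Moreover, for each $\delta>0$, the number of nonoverlapping segments whose two conditional entropies differ by more than $\delta$ has a bound that is the same for all sequences.

The proof is a continuous form of Doob's upcrossing argument. Continuity is needed because a program knows past probabilities only through samples.

Put $L_i=\ln(R_v(x(i))/R_u(x(i)))$, and choose an integer $D\geq1$ with $|L_i|\leq D$ for all strings. Fix a rational $\eta>0$. Let $z_0=0$, and let $z_i$ be the point of $[L_i-\eta,L_i+\eta]$ nearest to $z_{i-1}$. Since $z_i$ lies between $z_{i-1}$ and $L_i$, we have $|z_i|\leq D$. Put

$$\theta_i=\frac12-\frac{z_{i-1}}{2D}\in[0,1].$$

*Lemma 1:* There are a program $g$ and a constant $C$ such that, for all $x(n)$,

$$\ln\frac{R_g(x(n))}{R_u(x(n))}\geq\sum_{i=1}^n\theta_i(L_i-L_{i-1})-C.$$

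The program hands over to $v$ with probability close to $\theta_i$, and otherwise to $u$. The proof is in Appendix B.

*Lemma 2:* For all $x(n)$,

$$\eta\sum_{i=1}^n|z_i-z_{i-1}|\leq D^2-\sum_{i=1}^nz_{i-1}(L_i-L_{i-1}).$$

*Proof:* If $z_i>z_{i-1}$, then $L_i=z_i+\eta$. If $z_i<z_{i-1}$, then $L_i=z_i-\eta$. In every case,

$$\begin{aligned}L_i(z_i-z_{i-1})&=z_i(z_i-z_{i-1})+\eta|z_i-z_{i-1}|\\&\geq\tfrac12(z_i^2-z_{i-1}^2)+\eta|z_i-z_{i-1}|.\end{aligned}$$

Sum over $i$. The squares telescope to a nonnegative number. Summation by parts turns the left side into $L_nz_n-\sum_i z_{i-1}(L_i-L_{i-1})$, and $L_nz_n\leq D^2$. Q.E.D.

*Proof of Theorem 4:* Since $u$ is universal, the left side in Lemma 1 is bounded above. The sum on its right side equals

$$\frac{L_n}{2}-\frac1{2D}\sum_{i=1}^nz_{i-1}(L_i-L_{i-1}).$$

Lemma 2 therefore gives $\sum_i|z_i-z_{i-1}|\leq C_\eta$, with $C_\eta$ independent of the sequence.

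Hence $z_i$ converges. Since $|L_i-z_i|\leq\eta$, the upper and lower limits of $L_i$ differ by at most $2\eta$. As $\eta$ was arbitrary, $L_i$ converges, and so does $H_u-H_v=L_i/\ln2$.

Finally, on a segment where $L$ changes by at least $3\eta$, the value of $z$ changes by at least $\eta$. There are at most $C_\eta/\eta$ nonoverlapping segments of this kind. Q.E.D.

## VI. Changes of Background Knowledge and of Coding

One could force agreement among users of $P'_M$ by requiring them all to use the same $M$. But they might still store the same knowledge in different forms, or describe the same observations in different terms.

Background knowledge can be represented by an infinite binary sequence $A$ that every run may read. Write $R_e^A$ for the resulting measures. Theorems 1–4 hold relative to $A$, with the same proofs.

A *recoding* is a map $\phi$ on strings that replaces each bit $x_n$ by $x_n\oplus f(x(n-1))$, where $f$ is a total computable function with values 0 and 1. Its inverse is also a recoding. Goodman's exchange of "green" for "grue" [16] is an example.

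*Theorem 5:*

a) If $B$ is computable from $A$, there is a computable map $t$, depending only on the reduction, such that $R^A_{t(e)}=R^B_e$ for all $e$. If each of $A$ and $B$ is computable from the other, Theorems 3 and 4 apply to any measure universal relative to $A$ and any measure universal relative to $B$.

b) If $u$ is universal and $\phi$ is a recoding, then $y\mapsto R_u(\phi(y))$ is the measure of a universal program. Theorems 3 and 4 therefore apply to it and $R_u$.

*Proof:* For a), let $t(e)$ simulate $e$, using the reduction to answer questions about $B$, and replacing each call $(f,z,j)$ by $(t(f),z,j)$. The recursion theorem provides such a $t$. Each call is replaced by exactly one call. By induction on $n$, the run $(t(e),y,n)$ with $A$ has the same outcome distribution as $(e,y,n)$ with $B$. If there are reductions in both directions, the two classes of measures coincide, and so do their universal members.

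For b), given $e$, let $e'$ simulate $e$ on $\phi(y)$ and add $f(y)$ modulo 2 to the output, if the output is a bit. Other outcomes are left unchanged. A fair coin is unaffected by adding $f(y)$, so $R_{e'}=R_e\circ\phi$. The same construction applies to $\phi^{-1}$. Composition with $\phi$ thus permutes the measures of the class. It preserves dominance, and hence universality. Q.E.D.

The proof of a) also covers a change of programming language, with an interpreter in place of the reduction.

*Corollary 1 to Theorem 5:* Let $u$ be the program of Theorem 2 for a fixed universal prefix computer with an oracle tape. Suppose the program $r$ computes $B$ from $A$, and $r'$ computes $A$ from $B$. On every sequence, the total squared difference between the predictions of $R_u^A$ and $R_u^B$ is at most

$$4\bigl(H^c(r)+H^c(r')\bigr)\ln2+C,$$

where $C$ does not depend on $A$, $B$, $r$, or $r'$.

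*Proof:* By a), the measure that averages the two predictions is $R^A_m$ for a program $m$ computable from $r$. It is also $R^B_{m'}$ for a program $m'$ computable from $r'$. Use (3) and (7). Q.E.D.

The whole disagreement is thus bounded in terms of the lengths of the two translations.

## VII. Reflective Oracles

A *reflective oracle relative to $A$* [11] is a randomized oracle $O$, with independent answers, that has the following property. Let $T$ be a probabilistic machine that, with access to $A$ and $O$, halts almost surely and outputs a bit. Let $p$ be the probability that this bit is 1. Then for rational $r\in[0,1]$, the answer to the query $(T,r)$ is 1 if $r<p$ and 0 if $r>p$. We identify an oracle with its table of answer probabilities.

The outcome distributions of hindsight programs are Borel functions of $A$. By the proof of Theorem 5, one procedure simulates the calls for $B$ whenever a given reduction computes $B$ from $A$. Reflective oracles cannot be chosen in this way, even for the reduction that deletes the first bit.

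*Theorem 6:* There is no Borel map $A\mapsto O^A$ with both of the following properties.

(i) $O^A$ is a reflective oracle relative to $A$.

(ii) A single probabilistic procedure, for every $A$ and every bit $b$, uses $bA$ and $O^{bA}$ to answer each query with the same probabilities as $O^A$, halting almost surely.

The proof rests on a lemma in the spirit of Ochs and Oseledets [17], who showed that fixed points cannot always be chosen measurably along a dynamical system.

*Lemma 1:* No Borel function $p$ from infinite sequences to $[0,1]$ satisfies, for all $A$,

$$p(0A)=p(A)^2,\qquad p(1A)=1-p(A). \tag{10}$$

*Proof:* Borel sets have the Baire property. Hence one of the sets $\{p\leq1/2\}$ and $\{p\geq1/2\}$, call it $G$, is comeager among the extensions of some string $w$. Taking a countable intersection, we find an $A$ such that $wyA\in G$ for every string $y$. Replacing $A$ by $1A$ if necessary, we may assume $p(A)<1$.

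By (10), $p(0^jA)\to0$ and $p(10^jA)\to1$. Also $p(wB)=F(p(B))$ for all $B$, where $F$ is a composition of the maps $t^2$ and $1-t$. Since $F$ is a homeomorphism of $[0,1]$, the numbers $p(w0^jA)$ and $p(w10^jA)$ tend to 0 and 1 in some order. This contradicts the choice of $G$. Q.E.D.

*Proof of Theorem 6:* Suppose the map exists. By the recursion theorem, define a machine $T$ with the following subroutine, for use with $bA$ and $O^{bA}$.

The subroutine chooses $j\geq1$ with probability $2^{-j}$ and bisects $[0,1]$ a total of $j$ times. At each step it uses (ii) to put the query $(T,r)$ to $O^A$, where $r$ is the current midpoint. It keeps the upper half on the answer 1 and the lower half on the answer 0. It returns the last answer.

If $b=0$, then $T$ runs the subroutine twice and outputs the product of the results. If $b=1$, it runs the subroutine once and outputs the complement.

For every $B$, the machine $T$ halts almost surely with $B$ and $O^B$. Let $p(B)$ be its probability of output 1. By (i), $p(B)$ can be read from the table of $O^B$, so $p$ is Borel.

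Again by (i), the successive answers in the bisection form a binary expansion of $p(A)$. The subroutine therefore returns 1 with probability $p(A)$. Thus $p$ satisfies (10), contrary to Lemma 1. Q.E.D.

The proof uses only two operations on a current prediction: complementing it and squaring it. Hindsight programs can do the first. The obvious attempt at the second fails, because the first of two simulations may never end.

## VIII. A Calibrated Variant

We can instead give up complementation. In the *one-sided* variant of the free version, every outcome other than the string 1 is turned into the guess 0. The proofs of Theorems 2–4 and 5 a) do not use the fairness of the default guess, so they hold unchanged. We do not claim Theorem 5 b) for this variant.

*Theorem 7:* In the one-sided variant, let $u$ be universal and put $p_i=R_u(1\mid x(i-1))$. For every continuous function $h$ on $[0,1]$ and every infinite sequence,

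$$\frac1n\sum_{i=1}^nh(p_i)(x_i-p_i)\to0. \tag{11}$$

*Proof:* We use the test that is familiar from defensive forecasting [18]. By uniform approximation and scaling, we may suppose that $h$ is a polynomial with rational coefficients and that $|h|\leq1$. For a suitable $N$, write

$$p(1-p)h(p)=\sum_{j=0}^Nc_j\binom Njp^j(1-p)^{N-j},\qquad c_0=c_N=0.$$

For all sufficiently small rational $\eta$, of either sign, the numbers $a_j=j/N+\eta c_j$ increase from 0 to 1.

Let $g$ choose $J\in\{1,\dots,N\}$ with $\Pr(J\leq j)=a_j$. It then interleaves $N$ independent simulations of $u$, abandoning any that attempts a call of too high a level. It outputs 1 as soon as $J$ of them have output 1. No call is fatal, so

$$R_g(1\mid x(i-1))=p_i+\eta p_i(1-p_i)h(p_i).$$

It follows that

$$\frac{R_g(x(n))}{R_u(x(n))}=\prod_{i=1}^n\bigl(1+\eta h(p_i)(x_i-p_i)\bigr).$$

This ratio is bounded, and $\ln(1+t)\geq t-t^2$ for $|t|\leq1/2$. Hence

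$$\eta\sum_{i=1}^nh(p_i)(x_i-p_i)\leq C_\eta+\eta^2n.$$

Divide by $|\eta|n$, let $n\to\infty$, and then let $\eta\to0$ from each side. Q.E.D.

Two questions remain open here. We have not obtained calibration together with limit computability or with invariance under recoding. Also, Theorems 3 and 4 concern the next bit and the continuations that actually occur. We have not proved agreement on all possible futures, in the sense of [4], along every sequence.

## Appendix A

We prove Theorem 1. Fix a run of level $n$. A *history* $h$ is a finite list of calls of level less than $n$, each with an answer. Suppose the program is fed the answers in $h$. Over its own coin tosses, define the following probabilities:

- $\alpha(h)$, that its first calls are those in $h$;
- $\beta(h,z)$, that it makes these calls and then halts with output $z$, with no further call;
- $\gamma(h)$, that it makes these calls and its next call is again of level less than $n$.

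Put $\beta(h)=\sum_z\beta(h,z)$. All these numbers are uniformly lower semicomputable, and hence computable from the halting problem.

If $h$ contains $r$ calls, let $W(h)$ be $(1-\epsilon_n)^r$ times the product of the probabilities of its answers. For each string $z$,

$$\Pr(\text{outcome }z)=\sum_hW(h)\beta(h,z). \tag{12}$$

In the limited version, a run almost surely makes only finitely many calls. Hence

$$\Pr(\text{outcome }\perp)=\sum_hW(h)\bigl[\alpha(h)-\beta(h)-(1-\epsilon_n)\gamma(h)\bigr]. \tag{13}$$

Assume that the distributions at lower levels are computable from the halting problem. Then so are all terms of (12) and (13). These terms are nonnegative, and their sum over all outcomes is 1. Adding terms until the total exceeds $1-\delta$ gives every outcome probability within $\delta$. The recursion is uniform in $n$, which proves a).

In the free version, assume that the distributions at levels below $n$ are computable from $\emptyset^{(n)}$. By (12), the probabilities of string outcomes at level $n$, and their sum, are lower semicomputable from $\emptyset^{(n)}$. The whole distribution is then computable from $\emptyset^{(n+1)}$. By induction, each $R_e$ has the form in b).

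Conversely, a run of level $n$ can decide membership in $\emptyset^{(n)}$, uniformly in $n$. For $n\geq1$, it calls a deterministic simulation, at level $n-1$, of the relevant machine with oracle $\emptyset^{(n-1)}$, and checks whether the answer is $\perp$. It can therefore approximate $a_0$ and $a_1$ from below. Let it draw a uniformly random real $\rho$, and output 0 on finding $\rho<a_0$, or 1 on finding $\rho>1-a_1$. This gives the required conditional probabilities. Q.E.D.

## Appendix B

We prove Lemma 1 of Theorem 4. Since $u$ and $v$ dominate the fair coin, there is a $c>0$ such that $R_u(x(i))$ and $R_v(x(i))$ are at least $c2^{-i}$.

On input $x(n-1)$, the program $g$ makes $N=n^72^n$ rehearsals of $u$ and $N$ of $v$. For each $i<n$, the fraction of rehearsals that spell $x(i)$ estimates the corresponding probability. By Chebyshev's inequality, a given estimate has relative error greater than $1/(2n^2)$ with probability at most $4/(cn^3)$. The probability that any estimate does so is at most $8/(cn^2)$.

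From the estimates, $g$ computes rational approximations $\hat L_i$ to $L_i$, with rounding error at most $1/n^2$. If some estimate is zero, it sets all $\hat L_i=0$. Outside the exceptional event, $|\hat L_i-L_i|\leq3/n^2$ for all $i<n$.

It then computes $\hat z_{n-1}$ from the $\hat L_i$ by the recursion that defines $z_{n-1}$, and truncates the result to $[-D,D]$. Each $z_i$ is the median of $z_{i-1}$, $L_i-\eta$, and $L_i+\eta$. A median changes by no more than the largest change in its arguments. By induction, $|\hat z_{n-1}-z_{n-1}|\leq3/n^2$ outside the exceptional event.

Finally, $g$ hands over to $v$ with probability $\frac12-\hat z_{n-1}/(2D)$, and otherwise to $u$. Let $\bar\theta_n$ be the mean of this probability, given that no rehearsal call is fatal. Then

$$|\bar\theta_n-\theta_n|\leq(2+8/c)/n^2. \tag{14}$$

The rehearsals are survived with probability $s_n=(1-\epsilon_n)^{2N(n-1)}$, independently of their answers. Since $\epsilon_n\leq8^{-n}$, the sum of $-\ln s_n$ is finite. Writing $y=x(n-1)$, we have

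$$R_g(x_n\mid y)\geq s_n\bigl[\bar\theta_nR_v(x_n\mid y)+(1-\bar\theta_n)R_u(x_n\mid y)\bigr].$$

By the concavity of the logarithm,

$$\ln\frac{R_g(x_n\mid y)}{R_u(x_n\mid y)}\geq\ln s_n+\bar\theta_n(L_n-L_{n-1}).$$

Sum these inequalities along the string. Since $|L_n-L_{n-1}|\leq2D$, (14) shows that replacing each $\bar\theta_n$ by $\theta_n$ changes the sum by at most a constant. Q.E.D.
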